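# Age of Information When a Node Knows Only Its Own Age

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ nodes that send updates to a common monitor over a slotted collision channel. No node knows $N$, and all nodes follow one rule: a node whose age of information is $a$ transmits with probability $f(a)\in(0,1)$. The objective is to find how slowly the average age can grow with $N$. We give an explicit rule whose average age is at most $N\cdot16^{(1+o(1))\sqrt{\log_2N}}$. This growth, including the base $16$, is shown to be optimal among rules for which $f(a)$ and $af(a)$ are eventually monotone: every such rule has average age at least $N\cdot16^{(1-o(1))\sqrt{\log_2N}}$ for infinitely many $N$. Both bounds hold for the exact $N$-node system, without a mean-field assumption.

## I. Introduction

Consider a large IoT deployment in which devices report to one monitor over a shared channel. The freshness of a device's reports is measured by its age of information [2], the time since its latest delivered update was generated. A device learns whether its own transmissions succeed, so it knows its own age. It may have no idea how many other devices are present.

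Saurav and Vaze [1] proposed a learning algorithm for this setting, in which each node sets its transmission probability from its own recent age and transmission cost. Their algorithm needs no knowledge of the number of nodes $N$. However, the resulting age grows exponentially in $N$, which they attribute to the lack of coordination.

In this paper, we ask how much of this growth is unavoidable for the simplest strategies of that kind. A node of age $a$ transmits with probability $f(a)$, and one function $f$ must serve every network size. To the best of our knowledge, the optimal growth of the age under such a rule has not been studied.

In prior work, age linear in $N$ is obtained by tuning the protocol to $N$. Slotted ALOHA achieves about $eN$ [3], an age threshold reduces this to $1.4169N$ [4], and adaptive thinning with collision feedback gives about $eN/2$ [5]. Recent protocols reach a collision-free schedule, given a threshold or period of at least $N$ [6], [7]. Backoff protocols need no such tuning. For saturated nodes, analyses that treat the nodes as independent show that exponential backoff has power-law delays [8], and that slower backoff lightens the tail at the expense of throughput [9], [10]. The same tension drives our result.

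The most closely related work is on contention resolution with local clocks, where each of an unknown number $N$ of parties leaves after a single success. Transmission probabilities that decay a little more slowly than $1/a$ are used for this problem in [11], [12]. Cai et al. [12] show that the optimal expected latency of memoryless protocols is $\Theta(N\log N/\log\log N)$. These bounds do not apply here, since a successful node returns at once and competes again with probability $f(1)$.

The **main result** of this paper is that an explicit rule achieves average age $N\cdot16^{(1+o(1))\sqrt{\log_2N}}$ or less, and that no rule with $f(a)$ and $af(a)$ eventually monotone achieves a base smaller than $16$ for all large $N$. Thus nearly linear age requires neither coordination nor an estimate of $N$. On the other hand, within this class, the polylogarithmic overhead of one-shot contention resolution is impossible.

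The main technical ingredients are as follows. The nodes interact only through the probability that a slot is idle, and finding the base $16$ requires bounds on its average that are accurate to a factor $1+o(1)$. We bound it from below with a supermartingale. We bound it from above by following the sum of reciprocal ages through an extremal time window. That sum is the usual measure of contention for exponential backoff [12], [13], and the endpoint of the window is chosen by the classical rising-sun argument. Finally, we compare networks of different sizes that use the same rule.

## II. System Model

There are $N$ nodes and one monitor, and time is divided into slots $t=0,1,\dots$. As in [1], every node always has a fresh packet, and a transmission succeeds if and only if it is the only one in its slot. Let $r_i(t)<t$ be the last slot before $t$ in which node $i$ succeeded. Its age is $a_i(t)=t-r_i(t)\ge1$, and the initial ages are arbitrary. (In [1] the age resets to $0$ instead of $1$.)

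A *rule* is a function $f:\{1,2,\dots\}\to(0,1)$ that does not depend on $N$. In slot $t$, each node $i$ transmits independently with probability $f(a_i(t))$. Define
$$g(a)=\frac{f(a)}{1-f(a)},\qquad Q_t=\prod_{i=1}^N\bigl(1-f(a_i(t))\bigr).$$
Then $Q_t$ is the conditional probability that slot $t$ is idle, and
$$\mathbb P(\text{node $i$ succeeds in slot }t\mid\text{past})=Q_t\,g(a_i(t)).\tag{1}$$
Let $\Delta_N(f)$ be the infimum, over initial ages, of the average age
$$\liminf_{T\to\infty}\frac1{NT}\sum_{t<T}\sum_{i=1}^N\mathbb E\,a_i(t).$$

**Definition 1.** A rule is *regular* if $f(a)$ and $af(a)$ are both eventually monotone, each in either direction.

Every rule given by a finite formula in real arithmetic operations, exponentials and logarithms is regular, because such functions are eventually monotone [14].

**Remark 1.** If every node always transmits with probability at least $p>0$, then a given node succeeds in a slot with probability at most $(1-p)^{N-1}$. Its average age is therefore at least $(1-p)^{-(N-1)}$. This applies to the algorithm of [1] with a fixed probability floor, and to every rule that is nondecreasing in the age.

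## III. The Transmission Rule

Consider the regular rule
$$f^*(a)=\frac{\varphi(a)}{a+\varphi(a)},\qquad\text{where }\ \varphi(a)=4^{\sqrt{\log_2(2a)}}.\tag{2}$$
For this rule, $g(a)=\varphi(a)/a$.

The following heuristic explains (2), and is not used in the proofs. Suppose that $ag(a)$ is about $k$ near $a=N$, and grows there like $a^\gamma$ with $\gamma$ small. If $Q_t$ were constant, the average age would be roughly $N\cdot k\cdot4^{1/\gamma}$. The factor $k$ is lost to collisions, and the factor $4^{1/\gamma}$ to the heavy tail of the time between successes. Raising $\gamma$ lightens the tail, but it increases $k$ for all larger networks. Rule (2) makes both factors about $4^{\sqrt{\log_2N}}$.

The two main results are as follows.

**Theorem 1.** Let $\varepsilon>0$, and let $N$ be sufficiently large. Under $f^*$, for all initial ages and every node $i$,
$$\limsup_{t\to\infty}\mathbb E\,a_i(t)\le N\cdot16^{(1+\varepsilon)\sqrt{\log_2N}}.$$

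**Theorem 2.** For every regular rule $f$ and every $\varepsilon\in(0,1)$, there are infinitely many $N$ such that
$$\Delta_N(f)\ge N\cdot16^{(1-\varepsilon)\sqrt{\log_2N}}.$$

Together, the theorems give
$$\min_{f\text{ regular}}\ \limsup_{N\to\infty}\frac{\log_2(\Delta_N(f)/N)}{\sqrt{\log_2N}}=4.$$

**Remark 2.** A fixed cost per transmission, as in [1], adds at most a constant per slot to a node's objective. Both theorems therefore also hold for age plus transmission cost.

The rest of the paper proves these theorems. Call a positive sequence $h$ *tame* if $h(a)$ is nonincreasing and $ah(a)$ is nondecreasing. Both proofs use the following lemma (proof in Appendix A).

**Lemma 1.** Let $h\ge g$ be tame, let $c\ge0$, and fix a slot $\tau$. For $s\le\tau$, put $W(s)=c+\sum_ih(\tau-r_i(s))$. Then
$$W(s)\exp\Bigl(-\sum_{u<s}Q_u\,h(\tau-u)\Bigr),\qquad 0\le s\le\tau,$$
is a supermartingale, and $W(\tau)\ge c+1-Q_\tau$.

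### A. The Idle Probability Under $f^*$

The next lemma (proof in Appendix B) shows that under $f^*$ the channel is idle often enough, whatever the starting state.

**Lemma 2.** Put $n=\sqrt{\log_2N}$, $T=\lceil N(4e)^n\rceil$ and $H=\lceil n\rceil T$. Fix $\delta\in(0,1/10)$. Under $f^*$, with probability $1-o(1)$ uniformly over the ages at time $t$,
$$\sum_{u=t}^{t+H-1}Q_u\ \ge\ z:=\frac{(1-2\delta)H}{\varphi(T)}.$$

By (1), this bounds the probability that a node has no success in a block of $H$ slots. Multiplying these bounds over consecutive blocks proves Theorem 1, as shown in Appendix C.

### B. The Idle Probability Under a Regular Rule

For Theorem 2, fix a regular rule $f$ and put $L=\sqrt{\ln N}$. Suppose that, for some $C>0$,
$$\Delta_N(f)<Ne^{CL}\quad\text{for all large }N.\tag{3}$$
Since $16^{\sqrt{\log_2N}}=e^{4\sqrt{\ln2}\,L}$, it suffices to prove that $C\ge4\sqrt{\ln2}$.

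Fix $\eta\in(0,1/10)$. In this argument, including Appendices D–F, the constants in $O(\cdot)$ depend only on $f$ and $C$, while those in $O_\eta(\cdot)$ may also depend on $\eta$. We take $N$ large in terms of all three. We start with some reductions (proof in Appendix D).

**Lemma 3.** Under (3), the following hold.

1. The age process has a stationary version with mean age $\Delta\le Ne^{CL}$, in which $\bar q:=\mathbb EQ_t\ge e^{-(C+1)L}$.
2. We have $g(a)\to0$, and there are tame sequences $g_-\le g\le g_+$ with $g_+/g_-$ bounded. Either $ag_+(a)$ is bounded, or $ag_-(a)\to\infty$ and $g_+/g_-\to1$.

We work with this stationary version. Extend $\varphi_\pm(a)=ag_\pm(a)$ to real $x\ge0$ by linear interpolation, with $\varphi_\pm(0)=0$. Then $\varphi_\pm$ is nondecreasing and $g_\pm(x)=\varphi_\pm(x)/x$ is nonincreasing. Put $\Lambda_\pm(x)=\int_0^xg_\pm$.

The central step says that a large network cannot be idle too often (proof in Appendix E).

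**Lemma 4.** Let $q=\bar q/(1+2\eta)$. Then $q\varphi_-(N^\eta)=O(1/L)$. Moreover, there is an $a>0$ with $q\Lambda_-(a)=O(L)$ and
$$\ln N\le\ln(qa)-q\Lambda_-(a)+O(\eta L).$$

In turn, a channel that is seldom idle leaves some nodes very old (proof in Appendix F).

**Lemma 5.** For every integer $t\ge1$ with $\bar q\Lambda_+(t)\le\frac\eta2\ln N$,
$$\ln(N\Delta)\ge\ln(\bar qt^2)-\bar q\Lambda_+(t)-O(\eta L).$$

### C. Comparing Networks of Different Sizes

We now complete the proof of Theorem 2. Suppose first that $\varphi_+$ is bounded. Lemma 4 gives $\bar q=O(1/L)$, so $\bar q\Lambda_+(N^2)=O(L)$. Lemma 5 with $t=N^2$ then gives $N\Delta\ge N^{4-o(1)}$, which contradicts Lemma 3.

Hence $\varphi_-\to\infty$. Writing $\Lambda=\Lambda_-$, we have $\Lambda_+\le(1+\eta)\Lambda+O_\eta(1)$. Define
$$B(p)=\max_{x>0}\,[\ln(px)-p\Lambda(x)]=\max_{\xi>0}\,[\ln\xi-p\Lambda(\xi/p)].$$
This function is finite and does not depend on $N$. It is nonincreasing, because $\Lambda$ is concave and $\Lambda(0)=0$. Also, $B(p)\to\infty$ as $p\to0$, because $\Lambda(x)=o(x)$.

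We claim that, for a constant $c_1>0$ independent of $\eta$,
$$\ln N\le B\Bigl(\frac{\bar q}{1+2\eta}\Bigr)+c_1\eta L,\tag{4}$$
$$\ln\frac1{\bar q}+2B\Bigl(\frac{(1+2\eta)\bar q}2\Bigr)\le2\ln N+(C+c_1\eta)L.\tag{5}$$
Inequality (4) follows from Lemma 4. For (5), put $p=(1+2\eta)\bar q/2$ and $k(x)=\ln(px)-p\Lambda(x)$. Let $x_1$ solve $\bar q\Lambda(x_1)=\frac\eta4\ln N$. For $x\le x_1$, Lemma 5 with $t=\lceil x\rceil$ gives
$$\ln\frac1{\bar q}+2k(x)+\eta\bar q\Lambda(x)\le2\ln N+CL+O(\eta L).\tag{6}$$
In particular, $k(x_1)\le(1-\eta^2/8)\ln N+O(L)$. The point $a$ of Lemma 4 satisfies $a<x_1$ and $k(a)\ge\ln N-O(L)>k(x_1)$. Since $k$ is concave in $\ln x$, its maximum is attained in $(0,x_1]$. Thus (6) implies (5).

Now let $\beta=2/(1+2\eta)^2>1$ and $B_j=B(\beta^{-j})$. For large $j$, consider the network of size
$$N=\bigl\lceil\exp\bigl(B_j+2c_1\eta\sqrt{B_j}\bigr)\bigr\rceil,$$
for which $L\sim\sqrt{B_j}$. By (4) and the monotonicity of $B$, we have $\bar q/(1+2\eta)<\beta^{-j}$, and so $p<\beta^{-j-1}$. With $C'=C+6c_1\eta$, inequality (5) gives
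$$j\ln\beta+2(B_{j+1}-B_j)\le C'\sqrt{B_j}.$$
The sequence $s_j=\sqrt{B_j}$ is nondecreasing, and $B_{j+1}-B_j\ge2s_j(s_{j+1}-s_j)$. Therefore
$$\frac j{s_j}\ln\beta+4(s_{j+1}-s_j)\le C'.\tag{7}$$
Both terms on the left are nonnegative, so $\sigma=\limsup s_j/j$ is positive and finite. Since $\sigma\le\limsup(s_{j+1}-s_j)$, inequality (7) yields
$$C'\ge\frac{\ln\beta}\sigma+4\sigma\ge4\sqrt{\ln\beta}.$$
Letting $\eta\to0$ gives $C\ge4\sqrt{\ln2}$, thereby proving Theorem 2. ∎

## IV. Conclusion

We have shown that nodes which know only their own ages can keep the average age within a factor $16^{(1+o(1))\sqrt{\log_2N}}$ of $N$, and that no regular rule improves the base $16$ for all large $N$. The optimal rule makes a node less aggressive as its age grows. The results are asymptotic, and they assume that all nodes follow the rule. We do not claim that it is an equilibrium for selfish nodes. The lower bound does not cover strategies that retain more state than the current age, and whether it holds for rules that are not regular remains open.

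## Appendix A: Proof of Lemma 1

Since $1/(ah(a))$ is nonincreasing, $1/h$ is subadditive. Rearranging $1/h(a+d)\le1/h(a)+1/h(d)$ gives
$$h(a)\,[h(d)-h(a+d)]\le h(d)\,h(a+d).$$
Let $d=\tau-s\ge1$. A success of node $i$ in slot $s$ increases $W$ by $h(d)-h(a_i(s)+d)\ge0$. By (1) and $g\le h$, the conditional expected increase is at most $Q_sh(d)W(s)$. The inequality $1+x\le e^x$ now gives the supermartingale property. Finally, $W(\tau)\ge c+\sum_if(a_i(\tau))\ge c+1-Q_\tau$. ∎

## Appendix B: Proof of Lemma 2

From (2), uniformly for bounded $u$,
$$\varphi(Ne^{un})=(1+o(1))\,4^ne^u.\tag{8}$$
Hence $Ng(T)=O(e^{-n})$. The derivative of $\ln\varphi(a)$ with respect to $\ln a$ is $1/\sqrt{\log_2(2a)}\in(0,1]$, so $g$ is tame. With $n'=\sqrt{\log_2(2T)}\sim n$, it also follows that $\varphi(d)\le\varphi(T)(d/T)^{1/n'}$ for $d\le T$. Thus
$$\sum_{d\le T}g(d)\le n'\varphi(T).$$

For $t+T\le\tau<t+H$, put $Y_\tau=\sum_{d=1}^TQ_{\tau-d}\,g(d)$. Apply Lemma 1 from time $\tau-T$, with $h=g$ and $c=0$. Conditionally on the ages at time $t$, it gives
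$$\mathbb E\bigl[(1-Q_\tau)e^{-Y_\tau}\bigr]\le Ng(T)=O(e^{-n}).$$
Call $\tau$ *bad* if $Q_\tau\le1/2$ and $Y_\tau<(1-\delta)n$. Each $\tau$ is bad with probability $O(e^{-\delta n})$. By Markov's inequality, with probability $1-o(1)$ only $o(H)$ slots are bad.

On this event, suppose that the sum of $Q_u$ over the block is less than $z$. Then at most $2z=o(H)$ slots have $Q_\tau>1/2$. As $T=o(H)$, we obtain
$$(1-\delta-o(1))\,nH\le\sum_\tau Y_\tau\le z\sum_{d\le T}g(d)\le(1-2\delta+o(1))\,nH,$$
which is impossible for large $N$. ∎

## Appendix C: Proof of Theorem 1

We use the notation of Lemma 2. Suppose node $i$ starts a block of $H$ slots with age $a$, and let $p$ be its conditional probability of succeeding in the block. Put $x=zg(a+H)$. By (8), $x\le zg(H)\le1$ for large $N$. Summing (1) over the possible slots of its first success gives
$$p\ge g(a+H)\,\mathbb E\Bigl[\mathbf 1\{i\text{ has no success in the block}\}\sum_uQ_u\Bigr]\ge x\,(1-o(1)-p).$$
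Consequently, for large $N$,
$$1-p\le\frac1{1+(1-\delta)x}\le\Bigl(1+\frac{(1-3\delta)Hg(a+H)}{\varphi(T)}\Bigr)^{-1}.\tag{9}$$

Since $\varphi\to\infty$, (9) shows that the probability of no success in $[0,t)$ decays faster than any power of $t$. That event contributes nothing to $\limsup_t\mathbb Ea_i(t)$.

Outside that event, if $(j-1)H<a_i(t)\le jH$, then the node had age at most $H$ at time $t-(j-1)H$ and failed in the next $j-1$ blocks. By (8), (9) and the monotonicity of $\varphi$, this has probability at most
$$\Pi_j=\prod_{l=2}^j\Bigl(1+\frac{(1-4\delta)\min\{l^{1/n},e^2\}}l\Bigr)^{-1}\le O(1)\exp\Bigl(-(1-4\delta)\int_1^j\min\{\xi^{1/n},e^2\}\frac{d\xi}\xi\Bigr).$$
The maximum of $2u-(e^u-1)$ is $\ln(4/e)$. Hence, for $j=e^{un}$ with $0\le u\le2$,
$$j^2\Pi_j\le O(1)\,e^{n[2u-(1-4\delta)(e^u-1)]}\le O(1)\,(4/e)^ne^{26\delta n}.$$
For $j>e^{2n}$, the last bound holds with an extra factor $e^{2n}/j$, because $(1-4\delta)e^2\ge3$. Therefore
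$$\limsup_{t\to\infty}\mathbb Ea_i(t)\le H\sum_{j\ge1}j\,\Pi_j\le O(n)\,H(4/e)^ne^{26\delta n}=O(n^2)\,N\,16^ne^{26\delta n}.$$
Taking $\delta$ small in terms of $\varepsilon$ proves the theorem. ∎

## Appendix D: Proof of Lemma 3

By (3), for some initial ages, a subsequence of the time-averaged laws of the age vector has mean age below $Ne^{CL}$. These laws are tight on a countable state space. Any limit point is stationary, and has mean age $\Delta\le Ne^{CL}$ by Fatou's lemma.

Let $\nu(a)$ be the stationary expected number of nodes of age $a$. Then
$$(1-f(a))\,\nu(a)\le\nu(a+1)\le\nu(a),\qquad\sum_a\nu(a)=N,\qquad\sum_aa\,\nu(a)=N\Delta.\tag{10}$$

By regularity and Remark 1, $f(a)\to0$. Hence $g\sim f$, and for some constant $c_f>0$,
$$Q_t\le\exp\Bigl(-c_f\sum_ig(a_i(t))\Bigr).\tag{11}$$
By (1), (11) and Jensen's inequality,
$$c_f\,\nu(1)\le\mathbb E[Q_t\ln(1/Q_t)]\le\bar q\ln(1/\bar q).$$
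By Markov's inequality, $N/2\le\sum_{a\le2\Delta}\nu(a)\le2\Delta\,\nu(1)$. Thus $\nu(1)\ge e^{-CL}/4$, and part 1 follows.

For part 2, let $\kappa=\lim af(a)\in[0,\infty]$. If $\kappa=0$, then (10) gives $\nu(a)\ge a^{-o(1)}$ as $a\to\infty$, which is not summable. If $0<\kappa<\infty$, take $g_\pm(a)=c_\pm/a$ for suitable positive constants $c_\pm$. If $\kappa=\infty$, take
$$g_-(a)=\inf_{b\ge1}g(b)\max\{1,b/a\},\qquad g_+(a)=\sup_{b\ge1}g(b)\min\{1,b/a\}.$$
These sequences are tame and satisfy $g_-\le g\le g_+$. Both are asymptotic to $g$, because $g$ eventually decreases to $0$, while $ag(a)\sim af(a)$ and $af(a)$ eventually increases to $\infty$. ∎

## Appendix E: Proof of Lemma 4

Put
$$T=\lceil Ne^{(2C+3)L}\rceil,\qquad R=\lceil(\ln N)^{2/\eta}\rceil,\qquad K=\lceil(R\ln N)^{1/\eta}\rceil,$$
and let $y(x)=\min\{q\varphi_-(x),\,1-2\eta\}$. Let $b$ be the least integer with $b\ge N^\eta$ and $y(b)\ge1/\ln N$, or $b=\infty$ if there is none. By Lemma 3, $qb\ge1$ and $qT\ge N$. Define $F(x)=0$ for $x\le Kb$, and otherwise
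$$F(x)=(1-\eta)\int_{Kb}^xy(\xi/K)\,\frac{d\xi}\xi.$$
Then $F'$ is nonincreasing on $(Kb,\infty)$, and
$$0\le F(x')-F(x)\le(1-\eta)\ln(x'/x)\qquad\text{for }x\le x'.\tag{12}$$
In Steps 1–4 we prove
$$F(T)\le\ln(qT/N)+o(L).\tag{13}$$
This is trivial if $Kb\ge T$, so in those steps we assume $Kb<T$.

### Step 1: Virtual ages

Let $\mathcal S$ be the set of nodes of age at most $T$ at time $0$. Give each $i\in\mathcal S$ a virtual success time $\rho_i(0)=-T$, and a virtual age $\alpha_i(u)=u-\rho_i(u)$. When $i$ succeeds in slot $u$, we *reset* it, by setting $\rho_i(u+1)=u$, with probability
$$\frac{y(\alpha_i(u))}{q\,\alpha_i(u)\,g(a_i(u))}.$$
In all other cases $\rho_i$ is unchanged. We always have $\alpha_i\ge a_i$, so $y(\alpha_i)/(q\alpha_i)\le g_-(\alpha_i)\le g(a_i)$, and the probability is at most $1$.

For $u\le\tau$, define
$$V(u,\tau)=\sum_{i\in\mathcal S}\frac1{\tau-\rho_i(u)},$$
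which is nondecreasing in $u$. The *weight* $w_i(u,\tau)$ of node $i$ is its term divided by $V(u,\tau)$. With $d=\tau-u$, a reset of $i$ in slot $u$ adds $\alpha_i/(d(\alpha_i+d))$ to $V$. By (1), the conditional expected relative increase of $V(\cdot,\tau)$ in slot $u$ is therefore
$$\mu(u,\tau)=\frac{Q_u}{q(\tau-u)}\sum_{i\in\mathcal S}w_i(u,\tau)\,y(\alpha_i(u)).\tag{14}$$

### Step 2: Choosing a sample path

Write $m(s,u)=\sum_{s\le v<\min\{u,T\}}Q_v$. We show that the following hold together with positive probability.

(a) $|\mathcal S|\ge N/2$ and $m(0,T)\ge(1+\eta)qT$.

(b) For all $0\le s\le u\le T$ and $u+b\le\tau\le9T$,
$$\Bigl|\ln\frac{V(u,\tau)}{V(s,\tau)}-\sum_{v=s}^{u-1}\mu(v,\tau)\Bigr|\le(\ln N)^{-2}.$$

(c) For all $u\le T$ and $x\ge b$, we have $V(u,u+x)\le2q\ln^3N$.

The variable $m(0,T)/T$ is at most $1$ and has mean $(1+2\eta)q$. So it is at least $(1+\eta)q$ with probability at least $\eta q$. Also, $\mathbb P(|\mathcal S|<N/2)\le2\Delta/T=o(q)$. Thus (a) has probability at least $\eta q/2=N^{-o(1)}$.

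For (b), condition on an initial state with $|\mathcal S|\ge N/2$, and put $\lambda=N^{\eta/4}$. Since $V\ge N/(20T)$, the relative increase $\xi$ in one slot is at most $20T/(Nb)\le\lambda^{-2}$. For $X=\ln(1+\xi)$, Taylor's inequality gives
$$e^{\lambda X}\le1+(\lambda+1)\xi,\qquad e^{-\lambda X}\le1-(\lambda-1)\xi.$$
Hence $\exp(\lambda\sum X-(\lambda+1)\sum\mu)$ and $\exp(-\lambda\sum X+(\lambda-1)\sum\mu)$ are supermartingales. By Markov's inequality, except with probability $2e^{-\sqrt\lambda}$,
$$\Bigl|\sum X-\sum\mu\Bigr|\le\frac{\sum\mu+\sqrt\lambda}\lambda.$$
As $\sum X\le\ln(20T)$, this forces $\sum\mu=O(\ln N)$, and the error is $O(\lambda^{-1/2})$. A union bound over $O(T^3)$ triples shows that (b) fails with conditional probability $o(1/N)$.

For (c), by (1) and (11), with probability $1-o(1/N)$ no success occurs in a slot $v<T$ with $\sum_ig(a_i(v))>\ln^2N$. If no success occurs in $[0,u)$, then $V(u,u+x)\le N/T\le q$. Otherwise, let $v<u$ be the last slot with a success. Using $1/(a+x)\le g_-(a)/\varphi_-(b)\le g_-(a)\,q\ln N$, we get
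$$V(u,u+x)\le q\ln N\Bigl(g(1)+\sum_ig(a_i(v))\Bigr)\le2q\ln^3N.$$

Fix a sample path that satisfies (a)–(c). The rest of the proof is deterministic.

### Step 3: Young nodes have little weight

Call an integer window $[s,s+D)\subseteq[0,2T)$ *rich* if $D\ge b$ and $m(s,s+D)\ge(1+\eta)qD$. Its *score* is $\ln V(s,s+D)+F(D)$. Let $S$ be the largest score of a rich window. By (a), the window $[0,T)$ is rich, so
$$S\ge\ln\frac N{4T}+F(T).$$
To prove (13), it suffices to show that $S\le\ln q+o(L)$.

**Claim.** Let $u,x,d$ be integers with $0\le u\le T$, $b\le x\le\min\{d,T\}$ and $d\le8T$. Suppose that $V(u,u+d)\ge e^{S-F(d)}/\Gamma$, where $\Gamma\ge1$. Then the nodes of virtual age at most $x$ have total weight at most $400\,\Gamma(x/d)^\eta$ at $(u,u+d)$.

*Proof.* Put $\tau=u+x$. Going backwards from $u$, stop at the first $s\le u$ for which $s=0$, or $\tau-s=d$, or $m(s,u)\ge(1+\eta)q(\tau-s)$. Put $x'=\tau-s\in[x,d]$. Since $m(v,u)<(1+\eta)q(\tau-v)$ for $s<v\le u$, summation by parts gives
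$$\sum_{v=s}^{u-1}\frac{Q_v}{\tau-v}\le\frac1x+(1+\eta)q\Bigl(1+\ln\frac{x'}x\Bigr).$$
By (14), (b) and $y\le1-2\eta$, it follows that
$$V(u,\tau)\le e^3(x'/x)^{1-\eta}\,V(s,\tau).$$

If the third stopping condition holds, then $[s,\tau)$ is rich. The maximality of $S$ and (12) give
$$V(s,\tau)\le e^{S-F(x')}\le\Gamma(d/x')^{1-\eta}\,V(u,u+d).$$
Under either of the other two conditions, $\tau-\rho_i(s)\ge d/8$ for every $i\in\mathcal S$. Then $u+d-\rho_i(u)\le9(\tau-\rho_i(s))$, so $V(s,\tau)\le9V(u,u+d)$.

In all cases, $V(u,u+x)\le9e^3\Gamma(d/x)^{1-\eta}V(u,u+d)$. At most $2xV(u,u+x)$ nodes have virtual age at most $x$, and each contributes at most $1/d$ to $V(u,u+d)$. The claim follows, since $18e^3<400$. ∎

### Step 4: Following the best window

Let $[s,s+D)$ be a rich window of score $S$. If $D\le Kb$, then $F(D)=0$ and (c) gives the required bound on $S$. Assume therefore that $D>Kb$.

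Let $t>s$ be the first time with $m(s,t)-q(t-s)\ge\eta qD$. Then $t\le\min\{s+D,T\}$. Put $z(u)=m(u,t)/q$ for $s\le u\le t$. The minimality of $t$ gives
$$z(u)\ge t-u,\qquad\eta D\le z(s)\le3D.$$
Let $c_0=2+\ln(4/\eta)$. We prove by induction on $u\in[s,t]$ that, for all integers $x\in[Kb,3D]$,
$$\ln V(u,t+x)\ge S-F(x+z(u))-c_0,\tag{15}$$
$$\mu(u,t+x)\ge\frac{Q_u}q\,F'(t+x-u)\qquad\text{if }u<t.\tag{16}$$

*Proof of (15), given (16) at all earlier times.* We have $V(s,t+x)\ge V(s,s+D)/4$. Since $Q_v/q=z(v)-z(v+1)$ and $t-v\le z(v)$,
$$\sum_{v=s}^{u-1}\mu(v,t+x)\ge\sum_{v=s}^{u-1}\bigl(z(v)-z(v+1)\bigr)F'(x+z(v))\ge F(x+z(s))-F(x+z(u))-1.$$
The last step holds because the Riemann sum has mesh at most $1/q$, and its integrand is monotone and at most $1/b$. By (12), $F(x+z(s))\ge F(D)-\ln(1/\eta)$. Now (b) gives (15).

*A bound on the remaining idle probability.* Next, (15) at time $u$ implies
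$$z(u)\le R\,(t-u+Kb).\tag{17}$$
Suppose not, and take $x=\lfloor z(u)\rfloor\in[Kb,3D]$. For $u\le v\le t$, the distance $d=t+x-v$ lies in $[x,2x]$ and is at most $8T$. By (15), (12) and the monotonicity of $V$,
$$V(v,v+d)\ge\frac{e^{S-F(d)}}{3e^{c_0}}.$$
Since $t-u+b\le x/R$, the Claim shows that the nodes of virtual age at most $t-u+b$ have total weight $O_\eta(R^{-\eta})=O_\eta((\ln N)^{-2})$ at $(v,t+x)$. At $v=t$, these include all nodes reset during $[u,t)$. Hence
$$\ln\frac{V(t,t+x)}{V(u,t+x)}=O_\eta\bigl((\ln N)^{-2}\bigr).$$
On the other hand, at each $v$ the nodes of virtual age above $b$ have total weight at least $1/2$. By (14),
$$\sum_{v=u}^{t-1}\mu(v,t+x)\ge\frac{z(u)\,y(b)}{4x}\ge\frac1{4\ln N}.$$
The last two estimates contradict (b), which proves (17).

*Proof of (16).* Let $x\in[Kb,3D]$ and $d=t+x-u$. By (17), $x+z(u)\le(R+1)d$. So (15) and (12) allow us to apply the Claim with $\Gamma=(R+1)e^{c_0}$. The nodes of virtual age at most $\lceil d/K\rceil$ therefore have total weight $O_\eta(RK^{-\eta})\le\eta$. All other nodes have $y(\alpha_i)\ge y(d/K)$, so (14) gives (16). This completes the induction.

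Finally, take $u=t$ and $x=Kb$ in (15). By (c), $S\le c_0+\ln(2q\ln^3N)$, which proves (13).

### Step 5: Deducing the lemma

Let $J=\int_{N^\eta}^Ty(\xi)\,d\xi/\xi$. The range $\xi<b$ contributes $O(1)$, and the range $\xi>T/K$ contributes at most $\ln K=o(L)$. So (13) gives
$$(1-\eta)J\le\ln(qT/N)+o(L)=O(L).$$
Since $y$ is nondecreasing, $(1-\eta)\,y(N^\eta)\ln N\le J$. Hence $y(N^\eta)=O(1/L)$, which is below $1-2\eta$. It follows that $q\varphi_-(N^\eta)=O(1/L)$, and
$$q\Lambda_-(N^\eta)\le q\varphi_-(N^\eta)(1+\eta\ln N)=O(\eta L).$$
Let $a$ be the largest point of $[N^\eta,T]$ with $q\varphi_-(a)\le1-2\eta$. Then
$$J=q\Lambda_-(a)-q\Lambda_-(N^\eta)+(1-2\eta)\ln(T/a).$$
Thus $q\Lambda_-(a)$ and $\ln(T/a)$ are both $O(L)$, and
$$q\Lambda_-(a)+\ln(T/a)\le\ln(qT/N)+O(\eta L).$$
Rearranging proves the lemma. ∎

## Appendix F: Proof of Lemma 5

Put $\tau=\lfloor N^\eta\rfloor$ and $c=g_+(\tau)$. By Lemmas 3 and 4, $\bar q\varphi_+(\tau)=O(1/L)$ and $\bar q\ge e^{-(C+1)L}$. Together with $\varphi_+(\tau)\ge\varphi_+(1)>0$, these give
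$$c=N^{-\eta+o(1)},\qquad\bar q\ln(1/c)=O(\eta L),\qquad\bar q\Lambda_+(\tau)=O(\eta L).$$
Apply Lemma 1 with $h=g_+$. Jensen's inequality and $\mathbb P(Q_\tau>1/2)\le2\bar q$ give
$$\mathbb E\ln W(0)\ge\mathbb E\ln W(\tau)-\bar q\Lambda_+(\tau)\ge-\ln2-2\bar q\ln(1/c)-\bar q\Lambda_+(\tau)\ge-O(\eta L).$$

Let $\omega_i=g_+(a_i(0)+\tau)\le c$, and define
$$Z_u=c+\sum_i\omega_i\,\mathbf 1\{i\text{ has no success in }[0,u)\},$$
so that $Z_0=W(0)$. A node counted in $Z_u$ has age at least $u+1$, so it succeeds in slot $u$ with conditional probability at most $Q_ug_+(u+1)$. Its success lowers $\ln Z_u$ by at most
$$\frac{\omega_i}{Z_u-\omega_i}\le\frac{\omega_i}{Z_u-c}.$$
The fractions on the right sum to at most $1$ over the counted nodes. Hence $\mathbb E\ln Z_{u+1}\ge\mathbb E\ln Z_u-\bar qg_+(u+1)$, and Jensen's inequality gives
$$\mathbb EZ_t\ge\exp\bigl(-\bar q\Lambda_+(t)-O(\eta L)\bigr).\tag{18}$$

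By (10), $\nu(t)\le2N\Delta/t^2$ and $\sum_{a>t}\nu(a)\le N\Delta/t$. Also, $g_+(t)\le\Lambda_+(t)/t$. Splitting the following sum at $x=t$, we obtain
$$\mathbb EZ_t-c=\sum_{x\ge1}\nu(t+x)\,g_+(x+\tau)\le\nu(t)\Lambda_+(t)+g_+(t)\frac{N\Delta}t\le\frac{3N\Delta\,\Lambda_+(t)}{t^2}.\tag{19}$$
If $\bar q\Lambda_+(t)\le\frac\eta2\ln N$, then the right side of (18) is at least $N^{-\eta/2-o(1)}\ge2c$, and $\Lambda_+(t)\le(\ln N)/\bar q$. Combining (18) and (19) proves the lemma. ∎
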